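# Reaching the Optimum Without Stopping: Distributed Prescribed-Time Convex Optimization for Uncertain Feedforward Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed prescribed-time convex optimization (DPTCO) requires all outputs to reach the optimum at a deadline, with bounded states and inputs. Cascade designs reduce this task to stabilizing the whole tracking error. We show that this reduction discards solvable problems, and we determine exactly when DPTCO is solvable for a class of feedforward multi-agent systems (MASs). The agents are integrator chains whose feedforward couplings vary independently, at any rate, in known intervals containing zero. The graph is undirected and connected, and the costs are strongly convex with Lipschitz gradients. One uncertain coupling already prevents robust prescribed-time stabilization. Nevertheless, DPTCO is solvable if and only if, in each agent, all uncertain couplings multiply the same variable and the horizon exceeds the largest nonnegative root of an explicit polynomial. For an agent starting at rest with a known target, we also determine the least worst-case input amplitude, up to factors depending only on the order $m$. An arbitrarily small nonnegative coupling can raise its short-horizon blow-up exponent from $m$ to $\lfloor (m+1)^2/4\rfloor$.

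## I. Introduction

In distributed convex optimization, agents with private costs exchange information with their neighbors in order to minimize the sum of those costs [1], [2]. When the agents are physical systems, they must also move to the minimizer. Prescribed-time control uses gains that grow near a deadline to finish such a motion on schedule, and it is well developed for normal-form and strict-feedback plants [3], [4].

Zuo, Zhu, Wang, Chen and Song [5] combined these ideas in a cascade framework for DPTCO. A distributed generator estimates the optimum, and a local controller drives the tracking error and all remaining plant states to zero. Their general model includes chain-integrator, strict-feedback and feedforward agents, and they construct controllers for the first two classes. Their objective, however, asks only that the *output* reach the optimum. An agent may still be moving when it arrives. This suggests a question: is anything lost by requiring it to stop, and if so, which agents can arrive on time? We answer it within the third class.

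Asymptotic stabilization of uncertain feedforward systems is classical [6], as is the characterization of uncertainty patterns that allow quadratic stabilization [7]. Recent work characterizes fixed-time stabilizability of discrete-time switched systems [8], identifies the gain growth needed for prescribed-time regulation [9], and gives sufficient horizons for known linear plants with bounded inputs [10]. These results concern convergence of the full state. The survey [11] notes that necessary conditions and sharp horizon bounds remain scarce.

The closest work on terminal outputs comes from guidance. There, the zero-effort miss reduces a known linear plant with an additive disturbance to a scalar game [12], including plants with direct feedthrough [13]. We borrow this variable. In our setting the uncertainty multiplies a state, which must itself be steered, so the game is in general no longer scalar. For known linear plants, the cost of fast control is determined in [14].

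To our knowledge, neither the solvability criterion nor the amplitude law below has appeared before. The contributions are as follows.

First, we construct a distributed controller for feedforward chains in which all uncertain couplings multiply one variable. It stabilizes a predicted terminal error and the lower part of the chain, and lets the upper part coast. It works for every horizon above an explicit value $T^*$, although no causal controller can guarantee that these agents stop at the optimum.

Second, for independent couplings in intervals containing zero, with no bound on their rates, we prove that nothing more is possible. If $T\le T^*$, or if two different variables carry uncertain couplings, every causal controller fails. This includes centralized controllers that know the optimum and measure the current uncertainty. In the case of two variables, neither a long horizon nor small intervals help.

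Third, we prove matching bounds on the worst-case input amplitude needed to reach a known target from rest. The proposed local controller is optimal up to a factor depending only on the order, uniformly in the horizon and the uncertainty bounds.

Section II formulates the problem, and Section III gives the design. Section IV proves the solvability criterion, and Section V treats the input amplitude. Sections VI and VII contain examples and conclusions. The longer proofs are in the appendix.

## II. Notations and Problem Formulation

### A. Notations

The initial time is $t_0$, the horizon is $T>0$, and the deadline is $t_f=t_0+T$. On $\mathcal T_p=[t_0,t_f)$ we write
$$s=t_f-t,\qquad \mu=1/s,\qquad \pi_q(s)=\frac{s^{q-1}}{(q-1)!}\quad(q\ge1).$$
A dot denotes $d/dt$ and a prime on a function denotes $d/ds$. Thus $\dot\pi_1=0$ and $\dot\pi_q=-\pi_{q-1}$ for $q\ge2$. The vectors $\mathbf e_l$ form the standard basis. The letters $c,C$ denote positive constants that may change between lines. We write $A\asymp B$ if $cB\le A\le CB$.

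### B. Problem Formulation

Consider agents $i\in\mathcal V=\{1,\dots,N\}$ of the form
$$\dot x^i_q=x^i_{q+1}+\sum_{j=q+2}^{m+1}\theta^i_{qj}(t)x^i_j,\quad q=1,\dots,m,\qquad x^i_{m+1}=u^i,\quad y^i=x^i_1, \tag{1}$$
where $x_q^i\in\mathbb R^n$. The order $m\ge2$ may depend on $i$. Each agent measures its own state and can evaluate the gradient of its cost $f^i$. The index $i$ is dropped when a single agent is discussed.

**Assumption 2.1.** The communication graph, with Laplacian $\mathcal L=[l_{ik}]$, is undirected and connected.

**Assumption 2.2.** Each $f^i:\mathbb R^n\to\mathbb R$ is $\rho_c$-strongly convex and has a $\varrho_c$-Lipschitz gradient.

**Assumption 2.3.** Constants $a_{qj},b_{qj}\ge0$ are known. The admissible uncertainties are all families of measurable symmetric matrices satisfying $-a_{qj}I\preceq\theta_{qj}(t)\preceq b_{qj}I$.

The coupling $(q,j)$ is *active* if $a_{qj}+b_{qj}>0$. Column $j$ is active if it contains an active coupling.

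Let $z^*$ be the minimizer of $\sum_i f^i$. As in [5], the DPTCO objective is
$$\lim_{t\to t_f}y^i(t)=z^*,\qquad x^i\text{ and }u^i\text{ bounded on }\mathcal T_p,\qquad i\in\mathcal V. \tag{2}$$
Input bounds are understood almost everywhere. They may depend on the initial state and on the uncertainty.

**Definition 2.1.** Fix the costs and initial states. A *causal controller* maps each admissible uncertainty to locally bounded measurable inputs on $\mathcal T_p$. Whenever two uncertainties agree a.e. on $[t_0,t]$, their inputs must agree a.e. on $[t_0,t]$. DPTCO is *solvable at horizon $T$* if, for every initial state, some causal controller achieves (2) for all admissible uncertainties.

These are the nonanticipative strategies of [15]. They include all well-posed deterministic feedback laws, whether static, dynamic, adaptive or sampled.

**Remark 2.1.** System (1) belongs to the general model of [5], since its vector field vanishes when $x_2=\dots=x_m=u=0$. Our positive results also cover nonlinear couplings $\varphi_{qj}(x_j,d(t))$ that vanish at $x_j=0$ and have a symmetric Jacobian with spectrum in $[-a_{qj},b_{qj}]$. Along any solution, such a term equals $\theta_{qj}(t)x_j$, where $\theta_{qj}$ is an averaged Jacobian. The negative results concern the full uncertainty class of Assumption 2.3.

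## III. A Predictor-Based Cascade Design

In this section, each agent has at most one active column. Denote it by $j$, taking $j=m+1$ if there is none, and put $r=m+1-j$.

### A. Coordinate Transformation and Critical Horizon

Define
$$z=\sum_{q=1}^{j-1}\pi_q(s)x_q-z^*. \tag{3}$$
This is the terminal error that would result if $x_j$ were zero from now on. If the state is bounded, then $z-(y-z^*)\to0$ as $t\to t_f$. Differentiating (3) gives a telescoping sum, and
$$\dot z=g(t)x_j,\qquad x_j^{(r)}=u,\qquad g=\pi_{j-1}I+\sum_{q\le j-2}\pi_q\theta_{qj}. \tag{4}$$
We have $\underline gI\preceq g\preceq\bar gI$, where
$$\underline g=\pi_{j-1}-\sum_{q\le j-2}a_{qj}\pi_q,\qquad \bar g=\pi_{j-1}+\sum_{q\le j-2}b_{qj}\pi_q .$$
The *critical horizon* $T^*$ is the largest nonnegative root of $\underline g$. For $s>0$, set
$$G(s)=\int_0^s\max\{\underline g(\tau),0\}\,d\tau,\qquad H(s)=\frac{G(s)}{\bar g(s)}. \tag{5}$$
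Here $G$ measures the guaranteed remaining effect of $x_j$ on $z$. The quantity $H$ is the time needed to produce that effect at the largest current gain.

**Lemma 3.1.**

(a) We have $\underline g\le0$ on $(0,T^*]$ and $\underline g>0$ on $(T^*,\infty)$. If all $a_{qj}$ vanish, then $T^*=0$ and $G=\pi_j$. Otherwise $T^*>0$, and $G(s)\asymp(s-T^*)^2$ as $s\downarrow T^*$.

(b) The ratio $H(s)/s$ is nondecreasing, and $0\le H'/H\le\underline g/G$ for $s>T^*$.

(c) Each of $g=\bar gI$ and $g=\max\{\underline g,0\}I$ is produced by admissible couplings that are scalar multiples of $I$.

**Proof:** If some $a_{qj}>0$, then $\underline g/\pi_{j-1}$ increases from $-\infty$ to $1$ with positive derivative. Otherwise it equals $1$. This proves (a).

The function
$$\frac{G(s)}{s^{j-1}}=\int_0^1\tau^{j-2}\,\frac{\max\{\underline g(s\tau),0\}}{(s\tau)^{j-2}}\,d\tau$$
is therefore nondecreasing, whereas $\bar g/s^{j-2}$ is nonincreasing. Hence $H/s$ and $H$ are nondecreasing. Also $H'/H=\underline g/G-\bar g'/\bar g$ and $\bar g'\ge0$, which proves (b).

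For (c), take $\theta_{qj}=b_{qj}I$ in the first case. In the second, take $\theta_{qj}=-\epsilon(s)a_{qj}I$, with $\epsilon=1$ for $s>T^*$ and $\epsilon=\pi_{j-1}/\sum_q a_{qj}\pi_q\le1$ for $0<s\le T^*$. ∎

### B. Prescribed-Time Optimum Seeking

Suppose that $T>\max_iT^{*,i}$. Choose a common $T_g\in(0,T-\max_iT^{*,i}]$, and put $\mu_g=1/(t_0+T_g-t)$. For $t<t_0+T_g$, we use the generator of [2], [5] with gain $\mu_g^2$:
$$\dot\varpi^i=-\mu_g^2\Big(\sum_kl_{ik}\varpi^k+\nabla f^i(\varpi^i)+p^i\Big),\qquad \dot p^i=\mu_g^2\sum_kl_{ik}\varpi^k, \tag{6}$$
where $\sum_ip^i(t_0)=0$. The following estimate is standard. Its proof is included in the appendix for completeness.

**Lemma 3.2.** Under Assumptions 2.1 and 2.2,
$$\|\varpi^i-z^*\|+\|p^i+\nabla f^i(z^*)\|\le C\exp(-c\mu_g),$$
and $\dot\varpi^i,\dot p^i$ are bounded.

From time $t_0+T_g$ onward, the generator states are held at their limits.

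### C. Local Controller

Let $\kappa=r+3$. For $r\ge1$, let $\Lambda$ be the companion matrix with ones on its superdiagonal and last row $-\big[\binom r0,\dots,\binom r{r-1}\big]$. All its eigenvalues equal $-1$. Let $P\succ0$ solve $P\Lambda+\Lambda^\top P=-I$, and put
$$\lambda=\kappa^2(1+\|P\|)^2,\qquad \alpha=\lambda/H(s).$$
For $s>T^*$, apply
$$u=-\frac{\kappa\alpha^r}{G(s)}\Big(\sum_{q<j}\pi_q(s)x_q-\varpi\Big)-\sum_{l=0}^{r-1}\binom rl\alpha^{r-l}x_{j+l}, \tag{7}$$
and set $u=0$ for $s\le T^*$. When $r=0$, the last sum is empty and $\alpha^r=1$.

For the analysis, introduce
$$e=\varpi-z^*,\qquad \omega=\kappa z/G,\qquad \eta_1=x_j+\omega,\qquad \eta_l=\alpha^{1-l}x_{j+l-1}\quad(2\le l\le r),$$
$$V=\|\omega\|^2+\eta^\top(P\otimes I_n)\eta,\qquad W=\sqrt V/G^{r+1},$$
omitting $\eta$ if $r=0$. As in the changing Lyapunov function method of [5], convergence will follow from boundedness of $W$.

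**Lemma 3.3.** Under Assumption 2.3 and controller (7), the following hold for $T^*<s\le T$, with $C$ depending only on $r$:
$$W(t)\le W(t_0)+C\int_{t_0}^t\bar g\,G^{-r-3}\|e\|\,d\tau, \tag{8}$$
$$\begin{gathered}\|z\|\le CG^{r+2}W,\qquad \|x_{j+l}\|\le C\bar g^{\,l}G^{r+1-l}W\quad(0\le l<r),\\ \|u\|\le C\bar g^{\,r}\big(GW+G^{-r-1}\|e\|\big).\end{gathered} \tag{9}$$

The proof is in the appendix.

**Theorem 3.1.** Let Assumptions 2.1–2.3 hold. Suppose that each agent has at most one active column and that $T>\max_iT^{*,i}$. Then (6)–(7) achieve (2), with continuous inputs, for all initial plant states and all admissible uncertainties.

**Proof:** For $s>T^*$, the local closed loop is linear with locally bounded coefficients, so its solution exists there. For $t<t_0+T_g$, Lemma 3.1(a) gives
$$1/G\le C(s-T^*)^{-m}\le C\mu_g^m.$$
By Lemma 3.2, and because $e=0$ afterwards, the product of $\|e\|$ with any power of $1/G$ is bounded and tends to zero as $s\downarrow T^*$. Thus $W$ is bounded by (8). By (9), the variables $z,x_j,\dots,x_m,u$ are bounded and tend to zero as $s\downarrow T^*$. If $T^*>0$, they then remain zero by (4).

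The states $x_1,\dots,x_{j-1}$ solve a linear system with bounded coefficients, driven by the bounded signal $x_j$. They are therefore bounded on $\mathcal T_p$, and (3) gives $y\to z^*$. ∎

**Remark 3.1.** The conclusion persists if, for $j\le q\le m$, a term bounded by $L\sum_{l=j}^q\|x_l\|$ is added to $\dot x_q$, with $L$ unknown. Since $\alpha\ge\lambda/H(T)$, these strict-feedback terms add at most $CV$ to $\dot V$. This multiplies the right side of (8) by a constant.

## IV. Solvability of DPTCO for Feedforward MASs

For the negative results, we restrict the couplings to scalar multiples of $I$ and project (1) onto one direction of $\mathbb R^n$. We also set the couplings of all other agents to zero. It therefore suffices to treat one agent with $n=1$.

### A. The Loss in the Reduction to Stabilization

The next lemma lets the uncertainty use hysteresis switching, a device familiar from adaptive control [16].

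**Lemma 4.1.** Let $t_1\in\mathcal T_p$, $\nu\ge0$, $\vartheta\ne0$ and $1\le\iota<d$. Let $A(t)$ be bounded and measurable. On $[t_1,t_f)$, consider
$$\dot\chi=A(t)\chi+\frac\nu s\chi_\iota\mathbf e_\iota+\big(\mathbf e_d+\sigma(t)\vartheta\,\mathbf e_\iota\big)v,\qquad \chi(t_1)\in\mathbb R^d\setminus\{0\}, \tag{10}$$
where $v$ is locally bounded and depends causally on the measurable signal $\sigma(t)\in\{0,1\}$. Then some $\sigma$ gives $\|\chi(t)\|\ge c\sqrt s$ on $[t_1,t_f)$. If $\nu=0$, it gives $\|\chi(t)\|\ge c$.

The proof is in the appendix.

**Proposition 4.1.** Under Assumption 2.3, suppose that an agent has an active coupling and $y(t_0)\ne z^*$. For every causal controller, some admissible uncertainty keeps $(y-z^*,x_2,\dots,x_m)$ bounded away from zero on $\mathcal T_p$.

**Proof:** Let $(q,k)$ be active, with an admissible value $\vartheta\ne0$, and set the other couplings to zero. Apply Lemma 4.1 with $\chi=(y-z^*,x_2,\dots,x_{k-1})$, $\iota=q$, $\nu=0$ and $v=x_k$. ∎

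Both cascade theorems of [5] conclude that this vector tends to zero. Their hypotheses therefore cannot be met for any agent with an active coupling, including those covered by Theorem 3.1.

### B. A Necessary and Sufficient Condition

We use a weighted form of the Landau–Kolmogorov inequality.

**Lemma 4.2.** Let $1\le r\le m$, and let $x^{(r)}=u$ with $|u|\le U$ on $[t,t+h]$. Let $\beta\ge\beta_0>0$ be continuous and nonincreasing there. Suppose that $|\int_J\beta x|\le Z$ for every subinterval $J$. Then
$$|x^{(l)}(t)|\le C_m\big(h^{-l-1}Z/\beta_0+h^{r-l}U\big),\qquad 0\le l<r, \tag{11}$$
where $C_m$ depends only on $m$.

**Proof:** Put $w(\tau)=\int_t^\tau x$. The second mean value theorem, applied to the positive nondecreasing factor $1/\beta$, gives $|w|\le Z/\beta_0$. The Taylor polynomial of $w$ of degree $r$ at $t$ is thus bounded by $Z/\beta_0+Uh^{r+1}$ on $[t,t+h]$. Rescale this interval to $[0,1]$ and use the equivalence of norms on polynomials of degree at most $m$. ∎

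**Theorem 4.1.** Under Assumption 2.3, if some agent has two active columns, then DPTCO is not solvable at any horizon.

The proof, given in the appendix, assigns different roles to the two columns. The earlier one forces every successful controller to bring the lower part of the chain to rest while cancelling the predicted error. The later one prevents this.

**Theorem 4.2.** Under Assumptions 2.1–2.3, the following are equivalent.

1. DPTCO is solvable at horizon $T$.
2. A distributed feedback that does not measure the uncertainty achieves (2), with continuous inputs, for all initial plant states and all admissible uncertainties.
3. Each agent has at most one active column, and $T>\max_iT^{*,i}$.

In particular, DPTCO is solvable at every horizon if and only if each agent has at most one active column and all $a^i_{qj}$ are zero.

**Proof:** Theorem 3.1 gives 3 ⇒ 2, and 2 ⇒ 1 is immediate. Assume 1. Theorem 4.1 gives the condition on columns. If $T\le T^*$ for some agent, Lemma 3.1(c) provides an uncertainty with $g\equiv0$ on $\mathcal T_p$. Then $z$ is constant, and (2) fails whenever $z(t_0)\ne0$. This proves 3. The last statement follows from Lemma 3.1(a). ∎

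**Remark 4.1.** When $T^*>0$, the uncertainty can make $g=0$ during the last $T^*$ units of time. Every successful controller must therefore ensure
$$\sum_{q<j}\pi_q(T^*)\,x_q(t_f-T^*)=z^*.$$
Thus the agent's state must already encode the exact optimum at time $t_f-T^*$. This explains the earlier deadline in (6).

## V. The Least Input Amplitude

Consider one agent with at most one active column, and let $z^*$ be known. Suppose that $\|y(t_0)-z^*\|=1$ and $x_2(t_0)=\dots=x_m(t_0)=0$. Let $U^*(T)$ be the infimum of those $U$ for which some causal controller achieves (2), with $\|u\|\le U$, for all admissible uncertainties.

**Theorem 5.1.** Under Assumption 2.3, for every $T>T^*$,
$$c\,\frac{\bar g(T)^r}{G(T)^{r+1}}\le U^*(T)\le C\,\frac{\bar g(T)^r}{G(T)^{r+1}}, \tag{12}$$
where $c,C$ depend only on $m$. Controller (7) with $\varpi=z^*$ satisfies the upper bound. If $r=0$, then $U^*(T)=1/G(T)$.

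The proof is in the appendix.

**Corollary 5.1.** In this setting, fix the uncertainty bounds and let column $j$ be active.

(a) If $T^*>0$, then $U^*(T)\asymp(T-T^*)^{-2(m+2-j)}$ as $T\downarrow T^*$.

(b) If $T^*=0$ and $\ell$ is the smallest row index with $b_{\ell j}>0$, then
$$U^*(T)\asymp T^{-m-(j-\ell-1)(m+1-j)}\qquad\text{as }T\downarrow0.$$
The largest blow-up exponent over all positions $(\ell,j)$ is $\lfloor(m+1)^2/4\rfloor$.

**Proof:** Substitute Lemma 3.1(a) into (12), using $\bar g(T)\asymp T^{\ell-1}$ in case (b). The exponent is largest when $\ell=1$, where it equals $(j-1)(m+2-j)$. Maximize this over $3\le j\le m+1$. ∎

**Remark 5.1.** Suppose that the couplings are scalar, nonnegative and *known in advance*, in any number of columns. By comparison with the pure chain, the zero-state response to a unit input is at least $T^m/m!$ at the deadline. A constant input of amplitude at most $m!/T^m$ then completes the unit transfer, in line with the classical order in [14]. For nonnegative couplings, both Theorem 4.1 and the extra exponent in Corollary 5.1(b) are thus caused by ignorance of the future.

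## VI. Examples

The examples are analytical, with $n=1$.

**Example 6.1 (Uncertain feedthrough).** Let $\dot y=x_2+\theta u$ and $\dot x_2=u$, with $\theta(t)\in[-a,b]$. Here $\underline g=s-a$, so $T^*=a$ and $U^*(T)=2/(T-a)^2$. Controller (7) is
$$u=-\frac{6(y+sx_2-\varpi)}{(s-a)^2}\quad(s>a),\qquad u=0\quad(s\le a).$$
The agent takes aim and then coasts through the optimum at the deadline.

**Example 6.2 (One coupling versus two).** Let
$$\dot y=x_2+\theta_1x_3,\qquad \dot x_2=x_3+\theta_2u,\qquad \dot x_3=u,\qquad \theta_1(t)\in[0,b],\quad b>0.$$
If $\theta_2\equiv0$, every horizon is feasible and $U^*(T)\asymp(T+b)/T^4$. Controller (7) reads
$$u=-72(\mu+b\mu^2)\big(x_3+8\mu x_2+8\mu^2(y-\varpi)\big).$$
If $\theta_2$ varies independently in $[0,\varepsilon]$, no horizon is feasible, however small $\varepsilon>0$ is.

Independence matters here. If $\theta_2=\theta_1$, then $\zeta=y+sx_2+s^2x_3/3-z^*$ satisfies
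$$\dot\zeta=(\theta_1+s/3)(x_3+su).$$
For a known target, choose $u$ so that $x_3+su=-18\zeta/s^2$. Then $\zeta=O(s^6)$ and $\frac{d}{dt}(x_3/s)=(x_3+su)/s^2=O(s^2)$. Hence $u$ is bounded and $y\to z^*$.

## VII. Conclusion

For uncertain feedforward agents, reaching the optimum on time is strictly easier than stopping there. With independent, arbitrarily fast couplings in intervals containing zero, DPTCO is solvable exactly when each agent has at most one active column and the horizon exceeds its critical value. A predictor-based cascade solves all feasible cases, and its local controller needs the least input amplitude from rest, up to a factor depending on the order. The design uses exact state measurements and unbounded gains. Correlated couplings, couplings with bounded rates, and general mixtures of feedback and feedforward uncertainty are not characterized here.

## Appendix

**Proof of Lemma 3.2:** Put $\bar{\mathcal L}=\mathcal L\otimes I_n$. Let $e_\varpi$, $e_p$ and $\tilde F$ stack the vectors $\varpi^i-z^*$, $p^i+\nabla f^i(z^*)$ and $\nabla f^i(\varpi^i)-\nabla f^i(z^*)$, respectively. Since $\sum_ip^i\equiv0$, the vector $e_p$ lies in the range of $\bar{\mathcal L}$. Following [5], take
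$$V_g=\frac{c_0}2\big(\|e_\varpi\|^2+e_p^\top\bar{\mathcal L}^{+}e_p\big)+\frac12\|e_\varpi+e_p\|^2,\qquad c_0=\frac{1+(1+\varrho_c)^2}{2\rho_c},$$
where $\bar{\mathcal L}^+$ is the pseudoinverse. Then $V_g\asymp\|e_\varpi\|^2+\|e_p\|^2$. Since $\dot\mu_g=\mu_g^2$,
$$\begin{aligned}\frac{dV_g}{d\mu_g}&=-c_0e_\varpi^\top(\bar{\mathcal L}e_\varpi+\tilde F)-(e_\varpi+e_p)^\top(\tilde F+e_p)\\&\le-c_0\rho_c\|e_\varpi\|^2+(1+\varrho_c)\|e_\varpi\|\|e_p\|-\|e_p\|^2\\&\le-\tfrac12\big(\|e_\varpi\|^2+\|e_p\|^2\big).\end{aligned}$$
The errors thus decay exponentially in $\mu_g$. The right sides of (6) are then $O(\mu_g^2\exp(-c\mu_g))$. ∎

**Proof of Lemma 3.3:** First let $n=1$ and $r\ge1$. Put $\gamma=g/G$ and $\gamma_0=\underline g/G$. By (5) and Lemma 3.1(b),
$$0<\gamma_0\le\gamma\le1/H,\qquad \alpha\ge\lambda\gamma,\qquad 0\le\dot\alpha/\alpha=H'/H\le\gamma.$$
With $D=\operatorname{diag}(0,\dots,r-1)$, equations (4) and (7) give
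$$\dot\omega=\kappa\gamma(\eta_1-\omega)+\gamma_0\omega,\qquad \dot\eta=\alpha\Lambda\eta-\frac{\dot\alpha}{\alpha}D\eta+\mathbf e_1\dot\omega+\mathbf e_r\frac{\kappa\alpha e}{G}.$$
In particular, $|\dot\omega|\le\kappa\gamma(\|\eta\|+|\omega|)$. Writing $\bar p=\|P\|$, we obtain
$$\dot V\le\gamma\Big[-2(\kappa-1)\omega^2+2\kappa(1+\bar p)|\omega|\|\eta\|-\big(\lambda-2\bar p(r+\kappa)\big)\|\eta\|^2\Big]+\frac{C\sqrt V|e|}{HG}.$$
The cross term in the bracket is at most $2\omega^2+\lambda\|\eta\|^2/2$. Moreover,
$$\lambda/2\ge2\kappa^2\bar p\ge2\bar p(r+\kappa)+2\bar p(\kappa-2).$$
The bracket is therefore at most $-2(\kappa-2)V$, and
$$\dot V\le-2(r+1)\gamma_0V+C\sqrt V\,\|e\|/(HG). \tag{13}$$
If $r=0$, then $\dot\omega=(\gamma_0-\kappa\gamma)\omega+\kappa^2\gamma e/G$, which gives (13) directly.

For general $n$, fix a time and choose an orthonormal eigenbasis of $g(t)$. In this fixed basis, both $V$ and its derivative at that time are sums of $n$ scalar expressions of the above form. Summing and applying the Cauchy–Schwarz inequality gives (13) with the same constant.

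Since $\dot G=-\gamma_0G$, inequality (13) implies
$$\frac{d}{dt}W^2\le CW\bar g\,G^{-r-3}\|e\|.$$
Integration gives (8). The bounds (9) follow from the definitions of $\omega$ and $\eta$, from (7), and from $\alpha=\lambda\bar g/G$. ∎

**Proof of Lemma 4.1:** Define two vectors in $\mathbb R^{d-1}$ by
$$\chi^0=(\chi_1,\dots,\chi_{d-1}),\qquad \chi^1=\chi^0-\vartheta\chi_d\mathbf e_\iota.$$
Put $N_0=\|\chi^0\|$ and $N_1=\epsilon\|\chi^1\|$, where $\epsilon=1/(4\nu+1)$. Since $\vartheta\ne0$, we have $\|\chi\|\asymp\max\{N_0,N_1\}$. While $\sigma=l$, the input cancels from the derivative of $\chi^l$:
$$\dot\chi^l=(\nu/s)\chi_\iota\mathbf e_\iota+O(\|\chi\|).$$

Start with the index $l$ for which $N_l(t_1)$ is largest. Keep $\sigma=l$ until $N_{1-l}=2N_l$, then switch, and repeat. Causality makes this recursive definition consistent, because a switch does not alter the earlier trajectory.

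In mode $l$, we have $N_{1-l}\le2N_l$, and hence $\|\chi\|\le CN_l$. In mode $0$, the singular term contributes nonnegatively to $\dot N_0$, so $\dot N_0\ge-CN_0$. In mode $1$,
$$\dot N_1\ge-CN_1-\epsilon\nu N_0/s\ge-(C+2\epsilon\nu/s)N_1.$$
Thus $N_\sigma$ stays positive, and it doubles at each switch. After $M$ switches,
$$N_{\sigma(t)}(t)\ge c\,2^Ms^{2\epsilon\nu},$$
where $c$ is independent of $M$ and $t$.

Suppose that the switches accumulate before $t_f$, and extend $\sigma$ by zero beyond the accumulation time. The resulting trajectory is continuous at that time, which contradicts the last bound. Hence the construction covers $[t_1,t_f)$. Both claims follow, since $2\epsilon\nu\le1/2$ and this exponent vanishes for $\nu=0$. ∎

**Proof of Theorem 4.1:** Let $(q_1,j)$ and $(q_2,k)$ be active, with $j<k$ and nonzero admissible values $\vartheta_1,\vartheta_2$. Then $r=m+1-j\ge1$. Set all other couplings to zero, define $z$ by (3), and let $\xi=(z,x_j,\dots,x_m)$. This vector obeys the closed system
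$$\begin{aligned}\dot z&=(\pi_{j-1}+\theta_{q_1j}\pi_{q_1})x_j+\mathbf 1_{\{q_2<j\}}\theta_{q_2k}\pi_{q_2}x_k,\\ \dot x_q&=x_{q+1}+\mathbf 1_{\{q=q_2\}}\theta_{q_2k}x_k,\qquad j\le q\le m.\end{aligned} \tag{14}$$
Choose an initial state with $\xi(t_0)\ne0$. Suppose, for a contradiction, that some causal controller always achieves (2).

*Step 1: Reduction to a uniform input bound.* Call a history of the uncertainty on $[t_0,t]$, with $t<t_f$, *live* if $\xi(t)\neq0$. Suppose that, for every $U$, each live history has a live extension on whose added part $\operatorname{ess\,sup}|u|>U$. Concatenate such extensions for $U=1,2,\dots$, and extend by zero if necessary. By causality, the resulting admissible uncertainty produces an unbounded input, contrary to (2).

Hence there are a number $U$ and a live history, ending at some $t_1$, such that $|u|\le U$ after $t_1$ on all its live extensions. Modify the controller by setting $u=0$ from the first time after $t_1$ at which $\xi=0$. From that time on, $\xi$ stays zero by (14), so (2) still holds. The modified controller is causal, succeeds for every continuation of this history, and satisfies $|u|\le U$ on $[t_1,t_f)$.

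*Step 2: The lower states must vanish.* Let $\bar z=\sum_{q=1}^m\pi_qx_q-z^*$. Take any continuation and any $t\in[t_1,t_f)$. If both couplings are reset to zero after $t$, the state at $t$ is unchanged, $\dot{\bar z}=\pi_mu$ afterwards, and $\bar z\to0$. Therefore
$$|\bar z(t)|\le Us^m \tag{15}$$
for every continuation and every such $t$.

Now reset the couplings to $(\vartheta_1,0)$ after $t$ instead. Then
$$x_j^{(r)}=u,\qquad \dot{\bar z}=\pi_mu+\vartheta_1\pi_{q_1}x_j.$$
Bound (15) also holds along this continuation. Thus $|\int_J\pi_{q_1}x_j|\le3Us^m/|\vartheta_1|$ for every interval $J\subset[t,t+s/2]$. Apply Lemma 4.2 with $h=s/2$ and $\beta_0=\pi_{q_1}(s/2)$. It gives
$$|x_{j+l}(t)|\le C\big(s^{m-q_1-l}+s^{r-l}\big)\le Cs^{r-l},\qquad 0\le l<r,$$
because $m-q_1\ge r+1$ and $s\le T$. Since $z=\bar z-\sum_{q=j}^m\pi_qx_q$, every continuation satisfies
$$|x_q|\le Cs^{m+1-q}\quad(j\le q\le m),\qquad |z|\le Cs^m. \tag{16}$$

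*Step 3: The second column contradicts (16).* Set $\theta_{q_1j}=0$ after $t_1$. If $q_2<j$, let
$$\chi=(z/\pi_{q_2},x_j,\dots,x_{k-1}),\qquad \iota=1,\qquad \nu=q_2-1.$$
If $q_2\ge j$, let $\chi=(z,x_j,\dots,x_{k-1})$ and $\nu=0$, and let $\iota$ be the position of $x_{q_2}$. In neither case is $\iota$ the last position, since $j<k$ and $q_2\le k-2$.

With $\theta_{q_2k}=\sigma\vartheta_2$ and $v=x_k$, system (14) yields (10). Its matrix $A(t)$ is bounded, since $\pi_{j-1}/\pi_{q_2}$ is bounded when $q_2<j$.

We may assume that $\chi(t_1)\ne0$. Indeed, if $\chi$ vanished on an interval starting at $t_1$ with both couplings zero, then $z$, $x_j$ and the derivatives of $x_j$ would vanish there, giving $\xi(t_1)=0$. So we can first wait, with zero couplings, until a time at which $\chi\neq0$.

Lemma 4.1 now provides a continuation with $\|\chi\|\ge c\sqrt s$. But (16) gives $\|\chi\|\le Cs$. These bounds are incompatible as $s\to0$. ∎

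**Proof of Theorem 5.1:** *Upper bound.* With $e=0$ and the given initial state, $W(t_0)\le CG(T)^{-r-2}$. Since $G$ and $\bar g$ are nondecreasing, (8) and (9) give $\|u\|\le C\bar g(T)^rG(T)^{-r-1}$. Objective (2) follows as in Theorem 3.1.

If $r=0$, one may instead apply $u=-z/(G(T)\|z\|)$ until $z=0$, and $u=0$ afterwards. While $z\ne0$, we have $\frac d{dt}\|z\|\le-\underline g/G(T)$, so $z$ reaches zero by time $t_f-T^*$. Hence $U^*(T)\le1/G(T)$.

*Lower bound.* Restrict to scalar couplings and project onto $y(t_0)-z^*$, so that $z(t_0)=1$. Consider a successful controller with $|u|\le U$. Let $X$ be the supremum, over all uncertainties, of the $L^\infty$ norm of $x_j$ on $[t_0,t_f-T^*)$. Since the agent starts at rest, $X\le UT^r$.

From any time onward, the uncertainty can impose $g=\max\{\underline g,0\}$, and $z$ must still tend to zero. By (4) and causality,
$$|z(t)|\le XG(s) \tag{17}$$
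for all $t\in\mathcal T_p$ and all uncertainties. In particular, $1\le XG(T)$. If $r=0$, this gives $U\ge1/G(T)$. If $r\ge1$, it remains to prove
$$X\le CUH(T)^r, \tag{18}$$
with $C$ depending only on $m$.

Let $K=2^{m+1}C_m$, with $C_m$ from Lemma 4.2. If $KH(T)>T/2$, then $X\le UT^r\le U(2KH(T))^r$, which is (18).

Otherwise, Lemma 3.1(b) shows that $h=KH(s)$ lies in $(0,s/2]$ for every $s\in(T^*,T]$. Fix an uncertainty and a time $t$ with $s>T^*$, and continue after $t$ with $g=\bar g$. By (4) and (17),
$$\Big|\int_J\bar g\,x_j\Big|\le2XG(s)\qquad\text{for every interval }J\subset[t,t+h].$$
On $[t,t+h]$, the weight is nonincreasing in time and is at least $\bar g(s/2)\ge2^{2-j}\bar g(s)$. Lemma 4.2 gives
$$|x_j(t)|\le C_m\big(2^mXH(s)/h+Uh^r\big)\le\frac X2+C_mK^rUH(T)^r.$$
The value $x_j(t)$ does not depend on the continuation. Taking the supremum over the original uncertainty and over $t$ therefore proves (18).

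Finally, $1\le XG(T)\le CUH(T)^rG(T)=CU\,G(T)^{r+1}/\bar g(T)^r$, which is the lower bound in (12). ∎
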